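# Generator Subadditive Functions for Covering and Packing: Size versus Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator subadditive function bounds an integer program from below. It is evaluated by solving another integer program over selected columns, called generators. We study how many generators are needed for a bound within a given ratio of the optimum. We consider weighted set covering and set packing, written as set partitioning problems with $m$ rows and distinct columns having at most $k$ ones, where $k$ is fixed and $m$ grows.

For covering and large $k$ we construct instances on which the ratio $\frac18\sqrt{\ln k}$ requires $\Omega(m^k)$ generators, a constant fraction of all possible columns. The order $\sqrt{\ln k}$ is best possible. More generally, for $1\le j\le k-1$ and a number of generators that is $\omega(m^j)$ and $o(m^{j+1})$, the worst-case ratio is $\Theta(\ln(k-j)+\sqrt{\ln k})$. For packing, $\Theta(m^{k-r})$ generators are necessary and sufficient for a ratio slightly above $r$, provided that $r$ is a prime power and $3\le r<k$. No complexity assumptions are used.

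**Keywords:** integer programming, duality, lower bounds

## 1 Introduction

Subadditive duality closes the gap between an integer program (IP) and its linear programming (LP) relaxation, but a general subadditive function is hard to store. Klabjan (2003, 2007) proposed a family whose members are specified by a single vector. He considers $z^{\rm IP}=\min\{cx: Ax=b,\ x\in\mathbb Z^n_+\}$, where $A=(a_1,\dots,a_n)$ and $b$ are nonnegative and integral.

**Definition 1** (Klabjan). *The generator set of $\alpha\in\mathbb R^m$ is $E=E(\alpha)=\{i:\alpha a_i>c_i\}$, and its generator subadditive function is*
$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{i\in E}(\alpha a_i-c_i)x_i:\ \sum_{i\in E}a_ix_i\le d,\ x\in\mathbb Z_+^E\Big\}.$$

Klabjan proves that $F_\alpha(b)\le z^{\rm IP}$ for all $\alpha$, with equality for some $\alpha$ if the IP is feasible. The best bound with $E=\emptyset$ is the LP value $z^{\rm LP}$. Each generator adds an integer variable to the evaluation problem, so the approach is useful when $E$ is small. He reports at most 300 generators on set partitioning problems with 100,000 columns, and he observes that $|E|$ cannot stay bounded unless $\mathcal{NP}=\text{co-}\mathcal{NP}$. How good a bound can be guaranteed with a limited number of generators?

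We answer this question for covering and packing problems with distinct $0/1$ columns of at most $k$ ones, where $k$ is fixed. For covering, the LP bound is within a factor $1+\ln k$ of the optimum, Lovász (1975), Chvátal (1979). We show that for $1\le r<k$, $O(m^{k-r})$ generators give the factor $\ln r+O(\sqrt{\ln k})$. One might expect the second term to be an artifact of the analysis. Our main construction shows that it is necessary: the worst-case factor remains $\Omega(\sqrt{\ln k})$ as long as $|E|=o(m^k)$.

For packing, the LP factor is at most $k-1+1/k$, with equality for projective planes, Füredi (1981), Füredi et al. (1993). We show that for $3\le r<k$, $O(m^{k-r})$ generators give any factor above $r$. For factors slightly above $r$ the exponent is optimal if $r$ is a prime power.

Generator functions were extended to mixed integer programs by Cheung and Moazzez (2016), who tested them as optimality certificates, and to more general settings, including conic programs, by Angulo et al. (2024). Dey et al. (2014) study the strength of cuts with small support. Cifuentes et al. (2024) give multiplicative guarantees for a different hierarchy of Lagrangian duals. For unweighted packing, the regularity lemma yields prices that violate only $o(m^k)$ dual constraints, see e.g. Cao et al. (2026). We know of no earlier work that determines the worst-case ratio in terms of the number of generators.

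Our upper bounds use the coloring theorem of Pippenger and Spencer (1989), in the form given by Kahn (1996a). The idea of treating pairs of rows with large joint fractional weight separately, before applying such a theorem, comes from Kahn (1996b) and Kahn and Kayll (1997).

Section 2 states the results. Section 3 gives the lower bound constructions, and Section 4 proves the matching upper bounds.

### Notation

Throughout, $b=\mathbf 1$ and $c$ is rational. The columns are distinct nonempty subsets of the row set $V$, each of size at most $k$, and $|V|=m$. We write $\alpha(S)=\sum_{v\in S}\alpha_v$, $c_v=c_{\{v\}}$, $a^+=\max\{a,0\}$ and $[t]=\{1,\dots,t\}$.

A *packing* is a family of disjoint columns, and $P$ is the convex hull of the incidence vectors of packings. Columns outside $E$ would not increase the maximum in Definition 1, and therefore
$$F_\alpha(\mathbf 1)=\min_{p\in P}\{cp+\alpha(\mathbf 1-Ap)\}.\tag{1}$$

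In a *covering instance*, $c\ge0$, every row lies in a column, and every nonempty subset of a column is a column of no larger cost. Then $z^{\rm IP}$ is the least cost of a cover of $V$. A weighted set covering problem is brought into this form by *closing* it: every nonempty subset of a given set becomes a column, with the least cost of a given set containing it. This changes neither the IP value nor the LP value.

In a *packing instance*, $c\le0$ and every singleton is a column. Then $-z^{\rm IP}$ is the largest weight of a packing for the weights $-c$.

**Example.** Let all nonempty sets of at most $k$ rows be columns of cost 1, and let $k$ divide $m-1$. Then $z^{\rm IP}=(m-1)/k+1$, while (1) gives $F_\alpha(\mathbf 1)\le(m-1)/k+\alpha_v$ for every $v$. An optimal $\alpha$ therefore satisfies $\alpha\ge\mathbf 1$, and every column with two or more rows is a generator. On the other hand, $\alpha=\mathbf 1/k$ gives the almost optimal bound $m/k$ with no generators. This is why we measure bounds by their ratio to the optimum. □

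## 2 The Number of Generators

**Definition 2.** *For $\rho\ge1$ let $z_\rho=z^{\rm IP}/\rho$ in a covering instance and $z_\rho=\rho z^{\rm IP}$ in a packing instance. We say that $\alpha$ certifies $\rho$ if $F_\alpha(\mathbf 1)\ge z_\rho$.*

*Let $g_{\rm cov}(k,\rho,m)$ be the least $g$ such that every covering instance with at most $m$ rows and columns of size at most $k$ has an $\alpha$ that certifies $\rho$ and satisfies $|E(\alpha)|\le g$. Define $g_{\rm pack}(k,\rho,m)$ in the same way.*

In the two theorems $k$, $r$ and $\rho\ge1$ are fixed, $r$ is an integer, and $m\to\infty$. The implied constants depend on $k$, $r$ and $\rho$.

**Theorem 1.** *There are absolute constants $k_0$ and $r_0$ such that the following hold.*

1. *If $k\ge k_0$ and $\rho\le\frac18\sqrt{\ln k}$, then $g_{\rm cov}(k,\rho,m)=\Theta(m^k)$.*
2. *If $r_0\le r\le k$ and $\rho<\ln r-3\ln\ln r-2$, then $g_{\rm cov}(k,\rho,m)=\Omega(m^{k-r+1})$.*
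3. *If $1\le r<k$ and $\rho\ge\ln r+2\sqrt{\ln k}+8$, then $g_{\rm cov}(k,\rho,m)=O(m^{k-r})$.*

**Theorem 2.**

1. *If $r<k$ is a prime power and $\rho<r+1/(r+1)$, then $g_{\rm pack}(k,\rho,m)=\Omega(m^{k-r})$.*
2. *If $3\le r<k$ and $\rho>r$, then $g_{\rm pack}(k,\rho,m)=O(m^{k-r})$.*

We can also fix a budget $g(m)$ of generators. Its *worst-case ratio* is the infimum of all $\rho$ for which $g_{\rm cov}(k,\rho,m)$, respectively $g_{\rm pack}(k,\rho,m)$, is at most $g(m)$ for all large $m$. The following is immediate from the theorems.

**Corollary 1.** *Let $1\le j\le k-1$, and let $g(m)$ be $\omega(m^j)$ and $o(m^{j+1})$. For covering, the worst-case ratio is*
$$\Theta\big(\ln(k-j)+\sqrt{\ln k}\big),$$
*and it differs from $\ln(k-j)$ by $O(\sqrt{\ln k})$, with absolute constants in both estimates. For packing, if $k-j-1$ is a prime power, it lies between $k-j-1+1/(k-j)$ and $k-j$.*

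## 3 Lower Bounds

All of our constructions exhibit a cheap fractional solution with two parts. One part is an average of packings, and the other is spread thinly over many columns. The next lemma shows that few generators cannot raise the bound far above the cost of such a solution, however large the entries of $\alpha$ are.

**Lemma 1.** *In a covering or packing instance, let $p\in P$ and $x\ge0$ satisfy $A(x+p)=\mathbf 1$, and let $x_S\le u$ whenever $|S|\ge2$. Then for every $\alpha$,*
$$F_\alpha(\mathbf 1)\le c(x+p)+(k+1)\|c\|_\infty\,u\,|E(\alpha)|.$$

*Proof.* Let $\beta_v=\min\{\alpha_v,c_v\}$. Given a packing $M$, add to it the singletons of all uncovered rows with $\alpha_v>c_v$. By (1), $F_\alpha(\mathbf 1)\le c(M)+\beta(V\setminus\bigcup M)$. Averaging over a distribution of packings with mean $p$ gives
$$F_\alpha(\mathbf 1)\le cp+\beta(\mathbf 1-Ap)=cp+\sum_Sx_S\beta(S).$$
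If $|S|=1$ or $S\notin E(\alpha)$, then $\beta(S)\le c_S$. For every other column, $x_S\le u$ and $\beta(S)-c_S\le(k+1)\|c\|_\infty$. □

### 3.1 Covering Instances That Need $\Omega(m^k)$ Generators

We build $L$ cheap packings whose average covers each row almost completely, although any $t$ of them miss a whole part of the row set. Random labels, similar to those in the partition systems of Feige (1998), prevent a cover from saving much by mixing columns from different packings.

*Proof of Theorem 1, part 1.* The upper bound holds because there are $O(m^k)$ columns and some $\alpha$ attains $z^{\rm IP}$.

For an integer $t\ge1$ put
$$h=t2^t,\qquad L=th,\qquad d=8L2^t.$$
Let $t$ be the largest integer with $d\binom Lt\le k$. Since $\log_2\big(d\binom Lt\big)\le(1+o(1))t^2$ as $t\to\infty$, we have $t>\sqrt{\ln k}$ for large $k$.

*The rows.* Let $B$ range over the $t$-element subsets of $[L]$, and choose integers $d_B\ge d$ with $\sum_Bd_B=k$. For a large integer $T$, let $V$ be the disjoint union of parts $V_B$ with $|V_B|=d_BT$. Thus $m=kT$. We give each row $v$ labels $f_1(v),\dots,f_L(v)\in[T]$ with the following property.

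> (∗) For every $B$ and all sets $U_a\subseteq[T]$, $a\notin B$, with $\prod_{a\notin B}(|U_a|/T)\ge2^{-t}$, at least $2^{-t-1}|V_B|$ rows $v\in V_B$ satisfy $f_a(v)\in U_a$ for all $a\notin B$.

To see that such labels exist, choose them independently and uniformly. By the Chernoff bound, a given choice of $B$ and the sets $U_a$ violates (∗) with probability at most $\exp(-2^{-t}dT/8)=e^{-LT}$. There are at most $\binom Lt2^{LT}$ choices, so (∗) holds with positive probability for large $T$.

*The columns.* For each $a\in[L]$, divide $\bigcup_{B\not\ni a}V_B$ into $T$ classes according to the value of $f_a$. Cut each class into as few *blocks* of at most $k$ rows as possible. These blocks form a packing $M_a$ with $|M_a|\le m/k+T=2T$. Every block has cost 1.

A *transversal* is a set with exactly $d_B$ rows in each $V_B$. It has $k$ rows and cost $h$. The number of transversals is $\prod_B\binom{d_BT}{d_B}\ge T^k$. We obtain the instance by closing the family of all blocks and transversals.

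*The generator bound.* Let $p$ be the average of the incidence vectors of $M_1,\dots,M_L$. Then $cp\le2T$. Each row is missed by exactly $t$ of these packings, so $Ap=(1-1/h)\mathbf 1$.

Let $x$ spread a total mass of $T/h$ evenly over the transversals. Each row lies in a fraction $1/T$ of them. Hence $A(x+p)=\mathbf 1$, $cx\le T$ and $x_S\le T^{1-k}/h$. Since $\|c\|_\infty\le h$, Lemma 1 gives
$$F_\alpha(\mathbf 1)\le4T\qquad\text{whenever }|E(\alpha)|\le T^k/(k+1).\tag{2}$$

*The optimum.* We claim that $z^{\rm IP}\ge tT/2$. Take any cover, and replace each of its columns by a block or transversal of the same cost that contains it. Assign each block used to one packing $M_a$ containing it, and let $\theta_aT$ be the number of blocks assigned to $M_a$. If $\sum_a\theta_a\ge t/2$, the claim holds.

Otherwise fewer than $t$ indices have $\theta_a\ge1/2$, and we choose a set $B$ containing all of them. For $a\notin B$, let $U_a$ consist of the values of $f_a$ whose class contains no block assigned to $M_a$. Since $0\le\theta_a<1/2$,
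$$|U_a|/T\ge1-\theta_a\ge4^{-\theta_a}.$$
The product of these numbers is at least $2^{-t}$. Moreover, the packings $M_a$ with $a\in B$ do not meet $V_B$. By (∗), at least $2^{-t-1}d_BT$ rows of $V_B$ lie in none of the blocks used. A transversal covers at most $d_B$ of these rows. The transversals used therefore cost at least $h2^{-t-1}T=tT/2$, which proves the claim.

Since $\rho<t/8$, we have $z_\rho>4T$. By (2), every $\alpha$ that certifies $\rho$ has more than $(m/k)^k/(k+1)$ generators. □

### 3.2 Padding

Next we show that an LP gap for small columns survives many generators once the columns are padded with freely chosen rows. Alon and Kim (1997) pad projective planes in a related way.

**Proposition 1.** *Let $r\le k$. If some covering instance with columns of size at most $r$ has $z^{\rm LP}<z_\rho$, then $g_{\rm cov}(k,\rho,m)=\Omega(m^{k-r+1})$. The same holds for packing.*

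*Proof.* Let the given instance have $m_0$ rows and an optimal LP solution $x^*$, and put $j=k-r$. Take $T$ disjoint copies of it and $j$ *pools* of $m_0T$ new rows each. The columns are the nonempty sets $S\cup Q$, where $S$ is empty or a column of one copy, and $Q$ consists of at most one row from each pool. Such a column costs $c_S$, where $c_\emptyset=0$. The new instance is of the same type, and its optimum is $T$ times the original one.

In each copy spread $x^*_S$ evenly over the columns $S\cup Q$ with $|Q|=j$. Each of them receives at most $T^{-j}$. Since $\mathbf 1x^*\le m_0$, every pool row is covered to an extent of at most 1, and we make up the difference with its free singleton. Lemma 1 with $p=0$ gives
$$F_\alpha(\mathbf 1)\le Tz^{\rm LP}+(k+1)\|c\|_\infty T^{-j}|E(\alpha)|.$$
To certify $\rho$ we need $F_\alpha(\mathbf 1)\ge Tz_\rho$, and hence $|E(\alpha)|=\Omega(T^{j+1})$. The number of rows is $(j+1)m_0T$. □

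*Proof of Theorem 1, part 2.* We use the standard random set system. Let $r$ be large and $\ell=\ln r$. Take $r$ rows and $n=\lceil6\ell^4\rceil$ sets of cost 1, and put each row in each set independently with probability $1/\ell$.

By the Chernoff bound, with probability at least $1-re^{-3\ell}$ every row lies in at least $(1-1/\ell)n/\ell$ sets. In this case $z^{\rm LP}\le\ell^2/(\ell-1)$.

Let $s=\lfloor(\ell-1)(\ell-3\ln\ell)\rfloor$. Any $s$ given sets miss a given row with probability at least $e^{-s/(\ell-1)}\ge\ell^3/r$, so they form a cover with probability at most $e^{-\ell^3}$. Since $n^s=e^{o(\ell^3)}$, with probability tending to 1 no $s$ sets form a cover. Some outcome therefore has
$$z^{\rm IP}/z^{\rm LP}\ge(1-1/\ell)^2(\ell-3\ln\ell)\ge\ell-3\ln\ell-2.$$
Close this instance and apply Proposition 1. □

*Proof of Theorem 2, part 1.* Give weight 1 to the lines of a projective plane of order $r$ and weight 0 to the singletons. Any two lines meet, so the best packing has weight 1. The value $1/(r+1)$ on each line is a fractional solution of weight $r+1/(r+1)$. Lines have $r+1\le k$ points, and Proposition 1 applies. □

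**Example.** The second part of Theorem 2 does not extend to $r=2$. We show that $g_{\rm pack}(k,\rho,m)=\Omega(m^{k-1})$ if $\rho<59/29$ and $k$ is large in terms of $\rho$.

Fix an integer $t\ge2$ and $\eta>0$, and let $T$ be large. Take five groups of rows. Each group consists of $5T$ disjoint triples and $t$ further parts of $6T$ rows each.

A *state* is a pair $(a,i)\in[t]\times[5]$. It has $T$ disjoint large columns of weight 29. Each contains five triples of group $i$ and six rows from part $a$ of every group. Between the large columns of any two states take a bipartite graph in which any two sets of at least $\eta T$ vertices on opposite sides are joined by an edge. Standard expanders achieve this with degree bounded in terms of $\eta$. For each edge add a new row to both of its columns. Let $k\ge t+2$ be at least the size of a large column, which is bounded in terms of $t$ and $\eta$.

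A small column has weight 1. It consists of two rows of a triple, one row from each part of the same group, and one row from each of $k-t-2$ pools of $30T$ rows. Singletons have weight 0.

In a packing, at most one state has $\eta T$ or more columns. If the most used state $(a,i)$ has $T-T'$ columns, then there are at most $5T'$ small columns in group $i$ and at most $6T'$ in each other group. The weight is thus at most $29T(1+5t\eta)$.

Now let $p$ be the average of the states. In each group spread a mass of $6(1-1/t)T$ evenly over the small columns, so that each receives $O(T^{2-k})$. A row of a triple is covered to an extent of at most $1/5+4/5$, a row of a part to the extent $1/t+(1-1/t)$, and any other row to an extent of at most 1. Fill up with singletons. The total weight is $(59-30/t)T$, and the claim follows from Lemma 1 for large $t$ and small $t\eta$. □

## 4 Matching Upper Bounds

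The upper bounds show that solutions of the kind used in Lemma 1 are the only obstacle. We obtain $\alpha$ as the dual vector of the best such solution, and then round that solution to an integer one. In this section $j=k-r$.

### 4.1 Choosing the Generator Function

For $u>0$ consider the LP
$$\min\{c(x+p):\ A(x+p)=\mathbf 1,\ 0\le x\le u\mathbf 1,\ p\in P\}.\tag{3}$$
It is feasible because the singletons form a packing.

**Proposition 2.** *Let $(x,p)$ be optimal in (3), and let $\alpha$ be an optimal vector of multipliers for the equations. Then $F_\alpha(\mathbf 1)\ge c(x+p)$ and $|E(\alpha)|\le m/u$.*

*Proof.* By LP duality, $(x,p)$ minimizes $\alpha\mathbf 1+(c-\alpha A)(x+p)$ over $[0,u]^n\times P$, and the minimum is $c(x+p)$. By (1) this minimum also equals
$$F_\alpha(\mathbf 1)-u\sum_S(\alpha(S)-c_S)^+.$$
This gives the first claim. Minimality forces $x_S=u$ for $S\in E(\alpha)$, and $\mathbf 1x\le m$ gives the second. □

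We also need the following known fact:
$$x\ge0\text{ and }Ax\le\mathbf 1\quad\text{imply}\quad x/k\in P.\tag{4}$$
To prove it, give the columns in the support independent exponential clocks of rates $x_S$. Select $S$ if its clock rings first among the columns that meet $S$. This yields a packing that contains $S$ with probability at least $x_S/k$, and (4) follows because subfamilies of packings are packings. See Anegg et al. (2021) for this use of clocks.

### 4.2 Splitting Columns into Pieces

Suppose that every column in the support of a vector $x$ is partitioned into nonempty sets, which we call its *pieces*. The same set can be a piece of many columns. We write $C\sqsubseteq S$ if $C$ is a piece of $S$. We call $x$ *$\sigma$-diffuse* if
$$\sum_{S:\ C\sqsubseteq S,\ C'\sqsubseteq S}x_S\le\sigma\qquad\text{for all pieces }C\ne C'.$$

**Lemma 2.** *For $1\le r<k$, $\varepsilon>0$ and any function $\sigma:\mathbb N\to(0,1]$ there is $\delta>0$ with the following property. Let $w\ge0$, $Ax\le\mathbf 1$ and $0\le x\le\delta m^{1-j}\mathbf 1$. Then there are an integer $D$, a decomposition $x=x^0+x^1+x^2$ into nonnegative vectors, and a partition of each column in the support of $x^0$ into pieces, such that*

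1. *$wx^1\le\varepsilon\,wx$ and $Ax^2\le\varepsilon\mathbf 1$,*
2. *every row lies in at most $D$ distinct pieces, and $x^0$ is $\sigma(D)$-diffuse,*
3. *$\sum_{C\sqsubseteq S}(|C|-1)\le r-1$ for every $S$ in the support of $x^0$.*

*Proof.* For distinct rows let $x(v,v')=\sum_{S\ni v,v'}x_S$. For $0<\tau\le1$ let $G_\tau$ be the graph on $V$ whose edges are the pairs with $x(v,v')\ge\tau$. Its degrees are at most $(k-1)/\tau$. A connected set can be grown one vertex at a time, so each row lies in at most $D(\tau)=\lceil(k^2/\tau)^k\rceil$ connected sets of size at most $k$.

Put $\tau_0=1$, $\tau_{i+1}=\min\{\tau_i,\sigma(D(\tau_i))\}$, $I=\lceil k^2/\varepsilon\rceil$ and $\delta=\varepsilon/D(\tau_I)^j$. The intervals $[\tau_{i+1},\tau_i)$ are disjoint, and a column contains fewer than $k^2$ pairs. Hence for some $i<I$, the columns containing a pair with $x(v,v')\in[\tau_{i+1},\tau_i)$ contribute at most $\varepsilon\,wx$ to $wx$. Let $x^1$ be the restriction of $x$ to these columns, and let $D=D(\tau_i)$.

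Split every other column $S$ into the components of $G_{\tau_i}[S]$. Let $x^2$ be the restriction of $x$ to those columns that have at most $j$ components. Since columns are distinct, a row lies in at most $D(Dm)^{j-1}$ of them. Thus $Ax^2\le D^j\delta\mathbf 1\le\varepsilon\mathbf 1$.

Let $x^0$ be the remainder, with the components as pieces. Its columns have at least $j+1$ pieces, which gives property 3. If $C\ne C'$ are pieces of one such column, pick $v\in C$ and $v'\in C'$. Then $x(v,v')<\tau_i$, and therefore $x(v,v')<\tau_{i+1}\le\sigma(D)$. This gives property 2. □

### 4.3 Assembling Pieces into Columns

We use the following result of Kahn (1996a), which extends Pippenger and Spencer (1989). See Theorem 2.4 of Kang et al. (2021) and the remarks that follow it.

**Theorem 3** (Kahn). *For all $k$ and $\eta>0$ there is $\sigma_0>0$ such that the following holds for all large $Q$. Suppose that a hypergraph, possibly with repeated edges, has edges of size at most $k$, that every vertex is in at most $Q$ edges, and that every two vertices are in at most $\sigma_0Q$ common edges. Then its edges can be partitioned into at most $(1+\eta)Q$ matchings.*

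The next lemma says that randomly selected pieces can be grouped into columns with almost no loss, provided that the selection has bounded dependence.

**Lemma 3.** *For all $k$, $\Delta$, $q>0$ and $0<\varepsilon<1$ there is $\sigma\in(0,1]$ with the following property. Let $x\ge0$ be $\sigma$-diffuse. Given a family of independent random variables, let each piece $C$ be marked or unmarked as a function of a nonempty subfamily $X_C$. Assume that*

1. *each $X_C$ meets $X_{C'}$ for at most $\Delta$ pieces $C'$,*
2. *each piece $C$ is marked with probability at least $\sum_{S\sqsupseteq C}x_S$,*
3. *for each $S$ in the support, all pieces of $S$ are marked with probability at least $q$.*

*Then there is a random family $\mathcal M$ of columns, jointly distributed with these variables, such that all pieces of its members are marked, no two members share a piece, and*
$$(1-\varepsilon)x_S\le\Pr[S\in\mathcal M]\le x_S\qquad\text{for every }S.$$

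*Proof.* We consider only columns in the support. Put $\eta=\varepsilon/4$, and call $C$ and $C'$ *close* if $X_C$ meets $X_{C'}$. Let $I_S$ indicate that all pieces of $S$ are marked, and define
$$q_S=\mathbb E I_S,\qquad x'_S=x_SI_S/q_S,\qquad Y_C=\sum_{S\sqsupseteq C}x'_S.$$
We first show that if $\sigma$ is small, then for all $C\sqsubseteq S_0$,
$$\Pr[Y_C>1+\eta\mid I_{S_0}=1]\le\eta/k.\tag{5}$$

Let $\mathcal S$ consist of the columns $S\sqsupseteq C$ in which no piece other than $C$ is close to a piece of $S_0$. At most $k\Delta$ pieces are close to a piece of $S_0$. By diffuseness, the columns $S\sqsupseteq C$ outside $\mathcal S$ have total $x$-value at most $k\Delta\sigma$. They contribute at most $k\Delta\sigma/q$ to $Y_C$.

For $S\in\mathcal S$ let $J_S$ indicate that all pieces of $S$ other than $C$ are marked. The columns in $\mathcal S$ contribute at most $W=\sum_{S\in\mathcal S}x_SJ_S/q_S$ to $Y_C$. By the choice of $\mathcal S$, the variable $W$ is independent of $I_{S_0}$, and $q_S=\Pr[C\text{ marked}]\cdot\mathbb EJ_S$. Assumption 2 now gives $\mathbb EW\le1$.

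The variables $J_S$ and $J_{S'}$ are independent unless a piece of $S'$ other than $C$ is close to a piece of $S$ other than $C$. For fixed $S$, these columns $S'$ have total $x$-value at most $k\Delta\sigma$. Since $\sum_{S\in\mathcal S}x_S\le1$, the variance of $W$ is at most $k\Delta\sigma/q^2$. Chebyshev's inequality gives (5).

Set $x''_S=x'_S/(1+\eta)$ if $Y_C\le1+\eta$ for all $C\sqsubseteq S$, and $x''_S=0$ otherwise. By (5),
$$(1-2\eta)x_S\le\mathbb Ex''_S\le x_S.$$

Fix an outcome and a large integer $Q$. Form the hypergraph whose vertices are the pieces and which has $\lfloor Qx''_S\rfloor$ copies of the edge $\{C:C\sqsubseteq S\}$ for each $S$. Every vertex is in at most $Q$ edges, and every two vertices are in at most $\sigma Q/q$ common edges. If $\sigma\le q\sigma_0$, Theorem 3 partitions the edges into $\lfloor(1+\eta)Q\rfloor$ matchings, some possibly empty. Choose one uniformly, and let $\mathcal M$ be the corresponding family of columns. For large $Q$ it contains $S$ with conditional probability between $(1-2\eta)x''_S$ and $x''_S$. Taking expectations completes the proof. □

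### 4.4 Covering

The term $\sqrt{\ln k}$ arises as follows. Suppose that $p$ misses a row with probability $1/L$. We can cover this row with probability $1-1/k$ by drawing $\ln k/\ln L$ whole packings. Alternatively, we can sample columns independently at rate $\ln L$ and leave the rest to the diffuse part. The two costs agree when $\ln L=\sqrt{\ln k}$.

*Proof of Theorem 1, part 3.* Put
$$L=e^{\sqrt{\ln k}},\qquad t=\lceil\sqrt{\ln k}\,\rceil,\qquad K=\ln(2rL),\qquad\varepsilon=1/(4kL).$$
Note that $K\le2(k-1)$. Let $\sigma(D)$ be given by Lemma 3 for $\Delta=2k^6D$, $q=(2kD)^{-k}$ and accuracy $1/(2k)$. Let $\delta$ be given by Lemma 2 for $\varepsilon$ and this function.

Take $x$, $p$ and $\alpha$ from Proposition 2 with $u=\delta m^{1-j}$, and put $Z=c(x+p)$. Then $|E(\alpha)|\le m^j/\delta$ and $F_\alpha(\mathbf 1)\ge Z$. It suffices to construct a random cover of expected cost at most $(\ln r+2\sqrt{\ln k}+8)Z$.

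Apply Lemma 2 with $w=c$. Put $y_C=\sum_{S\sqsupseteq C}x^0_S$ and $\lambda_v=(Ax^0)_v=\sum_{C\ni v}y_C$. Partition the rows into three sets:

- $V_1$ contains the rows with $(Ax)_v\le1/L$;
- $V_2$ contains the other rows with $\lambda_v\ge1/(2L)$;
- $V_3$ contains the remaining rows.

Since $c_v\le c_S$ for $v\in S$, we have $\sum_vc_v(A\bar x)_v\le k\,c\bar x$ for all $\bar x\ge0$. In particular, $\sum_vc_v\le kZ$. Every $v\in V_3$ satisfies $(Ax^1+Ax^2)_v\ge1/(2L)$, and hence
$$\sum_{v\in V_3}c_v\le2L(k\varepsilon Z+\varepsilon kZ)=Z.\tag{6}$$

*Stage 1.* Put into the cover $t$ independent random packings with mean $p$. Their expected cost is at most $tZ$. A row of $V_1$ stays uncovered with probability at most $L^{-t}\le1/k$.

*Stage 2.* By (4) we can draw $k^4$ independent packings with mean $(x+p)/k$. Let $\mathcal B$ be the multiset of their columns. The number of members of $\mathcal B$ containing a given row is binomial with mean $k^3$. Call the row *regular* if this number is at least $k^3-k^2$. By Chebyshev's inequality, each row is regular with probability at least $1-1/k$.

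Put each member of $\mathcal B$ into the cover independently with probability $K/(k^3-k^2)\le1$. The expected cost is $KkZ/(k-1)\le(K+2)Z$. Given $\mathcal B$, a regular row is missed in this stage with probability at most $e^{-K}=1/(2rL)$.

*Stage 3.* Condition on $\mathcal B$. Each $v\in V_2$ independently picks one piece containing it, choosing $C$ with probability $y_C/\lambda_v$. If $v$ is regular and was missed in stage 2, it *requests* this piece. Pieces have at most $r$ rows, so
$$\Pr[C\text{ requested}]\le r\cdot\frac1{2rL}\cdot2Ly_C=y_C.$$

Let $\gamma=1/(2kD)$. Give each piece an independent coin, and mark the piece if it is requested or its coin shows heads. As the probability of heads take the least number, not below $\gamma$, for which $\Pr[C\text{ marked}]\ge y_C$. Then
$$y_C\le\Pr[C\text{ marked}]\le y_C+\gamma,$$
and all pieces of a column are marked with probability at least $\gamma^k=q$.

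The mark of $C$ depends only on its coin, the picks of its rows, and the stage 2 decisions for members of $\mathcal B$ that meet $C$. A row lies in at most $k^4$ members of $\mathcal B$ and in at most $D$ pieces. Hence $C$ shares variables with at most $(k+k^6)D\le\Delta$ pieces.

Apply Lemma 3 to $x^0$ and add $\mathcal M$ to the cover. Its expected cost is at most $cx^0\le Z$. Its members have only marked pieces and share none, so the probability that $C$ is marked but is not a piece of a member is at most
$$y_C+\gamma-\Big(1-\frac1{2k}\Big)y_C=\gamma+\frac{y_C}{2k}.$$
The sum of these bounds over the pieces containing a given row is at most $1/k$. A regular row of $V_2$ therefore stays uncovered with conditional probability at most $1/k$. Without conditioning, any row of $V_2$ stays uncovered with probability at most $2/k$.

Finally, cover all remaining rows by singletons. By (6), this costs at most $Z+(2/k)kZ=3Z$ in expectation. The total expected cost is at most
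$$(t+K+6)Z\le(\ln r+2\sqrt{\ln k}+8)Z.\qquad\square$$

### 4.5 Packing

For packing, the columns taken from $p$ compete with the pieces for rows. The following inequality measures the resulting loss.

**Lemma 4.** *Let $r\ge3$ and $1\le s\le r$ be integers, and let $0<\lambda\le s$. Let $d$ be a random integer in $[0,s]$ with $\mathbb Ed\le s-\lambda$. Put $\varphi=1-1/r$, $\kappa=2-1/r$ and $\xi=r\varphi^d/\lambda$. Then*
$$\mathbb E(\kappa-\xi)^+\le(s-1)/r.$$

*Proof.* For $d\ne1$, Bernoulli's inequality gives $r^2\varphi^d\ge(r-d/2)^2$. We claim that for every value of $d$,
$$r^2\varphi^d\ge\ell(2r-\ell-d)\qquad\text{for }0\le\ell\le r-1.\tag{7}$$
For $d\ne1$ this holds because the right side is at most $(r-d/2)^2$. For $d=1$ the right side increases with $\ell$, and equality holds at $\ell=r-1$.

If $1\le\lambda\le r-1$, then (7) gives $(\kappa-\xi)^+\le(\lambda+d-1)/r$, and we take expectations.

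If $\lambda>r-1$, then $s=r$ and $\xi\le r/(r-1)\le\kappa$. The lemma follows from $\mathbb E\xi\ge(r-\mathbb Ed)/\lambda\ge1$.

Now let $\lambda<1$, so that $\xi\ge r\varphi^d$. If $d\le s-1$, then (7) with $\ell=1$ gives $\kappa-\xi\le(s-1)/r$. If $d=s=1$, then $\xi\ge r-1\ge\kappa$. If $d=s\ge2$ and $2r-s\ge4$, then
$$\xi\ge\frac{(2r-s)^2}{4r}\ge\frac{2r-s}{r}=\kappa-\frac{s-1}{r}.$$
These pointwise bounds settle every case except $r=s=3$.

In that case we must show that $\mathbb E\min\{\xi,\kappa\}\ge1$. We have $\xi\ge4/3$ for $d\le2$ and $\xi=8/(9\lambda)$ for $d=3$. If $\lambda\le8/9$, then $\xi\ge1$. Otherwise $\Pr[d\le2]\ge\lambda/3>8/27$, and $\mathbb E\min\{\xi,\kappa\}\ge\frac89+\frac49\cdot\frac8{27}>1$. □

*Proof of Theorem 2, part 2.* Let $w=-c$ and $\nu=-z^{\rm IP}$. Choose $0<\varepsilon<1/2$ with $r+4k\varepsilon\le\rho$. For an integer $D$ put $\gamma=\varepsilon/(4kD)$, and let $\sigma(D)$ be given by Lemma 3 for $\Delta=2k^2D^2$, $q=(\gamma/(4k))^k$ and accuracy $\varepsilon$. Let $\delta$ be given by Lemma 2.

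Take $x$, $p$ and $\alpha$ from Proposition 2 with $u=\delta m^{1-j}$. Then $|E(\alpha)|\le m^j/\delta$, and it suffices to prove that $w(x+p)\le\rho\nu$. Apply Lemma 2, and define $y_C$ and $\lambda_v$ as in Section 4.4. By (4), $wx\le k\nu$, and both $wx^1$ and $wx^2$ are at most $\varepsilon k\nu$.

Draw a packing $M$ with mean $p$, and let $d_C$ be the number of its members that meet $C$. Then $d_C\le|C|\le r$ and $\mathbb Ed_C\le|C|-\lambda(C)$. With $\varphi$ and $\kappa$ as in Lemma 4, put
$$\xi_C=\frac{r\varphi^{d_C}}{\lambda(C)},\qquad \mu_S=\frac1r\min\Big\{\kappa,\ \min_{C\sqsubseteq S}\xi_C\Big\}.$$
Lemma 4 and property 3 of Lemma 2 give
$$r\,\mathbb E\mu_S\ge\kappa-\sum_{C\sqsubseteq S}\frac{|C|-1}r\ge1.\tag{8}$$

Condition on $M$. Keep each of its members independently with probability $1/r$. Give each piece $C$ an independent exponential clock of rate $y_C+\gamma$. Mark $C$ if it meets no kept member and its clock rings first among the pieces that meet $C$. Then
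$$\Pr[C\text{ marked}]\ge\frac{\varphi^{d_C}y_C}{\lambda(C)+\varepsilon/4}.$$

We verify the assumptions of Lemma 3 for $\hat x_S=\mu_Sx^0_S/(1+\varepsilon)$. This vector is $\sigma(D)$-diffuse because $\mu_S\le1$.

1. The mark of $C$ depends on at most $kD$ clocks and $k$ keeping decisions. Each of these affects at most $kD$ pieces, and $(kD+k)kD\le\Delta$.
2. We have $\varphi^{d_C}\ge\varphi^r\ge1/4$. Hence $\mu_S(\lambda(C)+\varepsilon/4)\le(1+\varepsilon)\varphi^{d_C}$ for $S\sqsupseteq C$, and so $\sum_{S\sqsupseteq C}\hat x_S\le\Pr[C\text{ marked}]$.
3. No kept member meets $S$ with probability at least $2^{-k}$. The pieces that meet $S$ have total rate at most $2k$, so the pieces of $S$ are the first among them to ring with probability at least $(\gamma/(2k))^k$. These two events are independent, and together they mark all pieces of $S$.

Marked pieces are pairwise disjoint and avoid the kept members of $M$. Therefore the family $\mathcal M$ from Lemma 3 and the kept members together form a packing. Taking its expected weight and using (8), we get
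$$\nu\ge\frac{wp+(1-2\varepsilon)wx^0}r.$$
Thus $w(x+p)\le r\nu+2\varepsilon\,wx^0+wx^1+wx^2\le(r+4k\varepsilon)\nu\le\rho\nu$. □

## 5 Conclusions

For covering with columns of bounded size, we determined up to an absolute constant factor how strong a bound can be guaranteed by a generator set whose order lies strictly between two consecutive positive powers of $m$. In particular, Klabjan's strong duality theorem has no approximate version with $o(m^k)$ generators and a ratio independent of $k$. The best possible order of the ratio is attained by maximizing $F_\alpha(\mathbf 1)$ with a linear penalty on the violated dual constraints.

These are worst-case, asymptotic statements. The threshold $k_0$ and the constants that depend on $k$ are very large, so the results do not conflict with the small generator sets observed in practice. The upper bounds are not polynomial time algorithms, since (3) involves optimization over $P$. We have not determined the coefficient of $\sqrt{\ln k}$, or the exact worst-case ratio for packing within the interval of Corollary 1.
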